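# Where the Codewords of Optimal AWGN Codes Lie under Maximal Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal power constraint allows codewords anywhere in a ball. This paper asks which part of the ball the best codes use, for the real AWGN channel under average probability of error. Fix the signal-to-noise ratio $P$, let the blocklength $n$ be large, and keep the error probability bounded away from $0$ and $1$. If $P<3$, every codeword of every optimal code lies exactly on the boundary sphere. If $P>3$, every optimal code has an empty annulus just inside the sphere, followed by a second layer of codewords at power $P_1=P(P-3)/(P+1)$. Consequently, at a fixed error probability and for large $n$, the largest code sizes under maximal and equal power constraints are the same integer when $P<3$, and differ by $(1+P_1)^{n/2}e^{O(\sqrt n)}$ when $P>3$. A nonasymptotic bound shows that they already coincide whenever $n\ge200$, $P\le1$ and the error probability is at most $0.1$.

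## I. Introduction

Finite blocklength bounds for the Gaussian channel are usually derived for codewords on a sphere, whereas a power limit only confines them to a ball. The distinction is central to the study of covert communication by Yu, Wei and Luo [1]. Their achievability bound scatters codewords through a thick shell $\mu^2nP\le\|x\|^2\le nP$. Their discussion of optimal distributions leads to concentric spheres. Their converse returns to a single sphere through the inequality

$$M_e^*(n,\epsilon,P)\le M_m^*(n,\epsilon,P)\le M_e^*(n+1,\epsilon,P) \tag{1}$$

of [2], [3], where $M_e^*$ and $M_m^*$ are the largest code sizes under equal and maximal power constraints. These three pictures suggest a question: *at which radii do the codewords of an exactly optimal code lie?*

Several results bear on it. For at most $n+1$ codewords, the optimal code is a regular simplex on the sphere [9], [10]. For $n=2$, Vazquez-Vilar [4] observed that 15-PSK together with the origin can beat 16-PSK. The closest asymptotic result is due to Taricco [5]. He shows that Shannon's cone-packing converse holds in the ball after an exponentially small change of the error probability. Together with his achievability bound, this gives $M_m^*/M_e^*\le1.79$ for fixed $P,\epsilon$ and large $n$. Other work treats inner shells of random codes [7], output statistics of good codes [8], and the input maximizing mutual information, which is a single sphere up to $P\approx3.46$ in high dimension [6]. To our knowledge, no earlier result locates every codeword of an exponentially large optimal code, or decides whether the first inequality in (1) is an equality.

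Our contributions, all for average probability of error, are as follows.

- A nonasymptotic bound keeps interior codewords of an optimal code away from the sphere (Theorem 1). For fixed $P<2$ and large $n$, it makes all optimal codes spherical at every rate below capacity.
- For fixed $P$, large $n$ and error probability bounded away from $0$ and $1$, the threshold is $P=3$, where capacity is one bit. Below it, optimal codes are spherical. Above it, they have an empty annulus and an inner layer, whose power and exponential size we determine (Theorems 2 and 3).
- For fixed $P,\epsilon$ and large $n$, we prove $M_m^*=M_e^*$ if $P<3$, and find the exact exponent of $M_m^*-M_e^*$ if $P>3$ (Theorem 4).

The proofs never identify an optimal code. They use only the fact that moving one codeword cannot improve it. Adding codewords one at a time goes back to Feinstein [11], variational conditions for signal sets to Balakrishnan [12], and the blowing-up of decoding regions to Ahlswede, Gács and Körner [13].

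Section II gives the model and Section III the general lemmas. Section IV shows where codewords cannot lie, and Section V shows where they must lie. Section VI returns to covert communication, and Section VII concludes.

## II. The Channel Model

The output is $Y=x+Z$ with $Z\sim\mathcal N(0,I_n)$ and $n\ge2$. Let $\phi$ be the density of $Z$, let $p_x(y)=\phi(y-x)$, and let $\Phi$ be the scalar normal distribution function. Logarithms are natural. Put

$$r=\sqrt{nP},\qquad \mathsf B=\{x:\|x\|\le r\},\qquad C(q)=\tfrac12\log(1+q).$$

The *power* of $x$ is $\|x\|^2/n$. A codeword is *interior* if its power is less than $P$. A code is *spherical* if it has no interior codeword.

A code $\mathcal C=(c_1,\dots,c_M)$ in $\mathsf B$, with equiprobable messages and maximum-likelihood decoding, has average error probability

$$\epsilon(\mathcal C)=1-\frac{S(\mathcal C)}M,\qquad S(\mathcal C)=\int\max_ip_{c_i}(y)\,dy .$$

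We write $M_m^*(n,\epsilon,P)$ for the largest size of a code in $\mathsf B$ with $\epsilon(\mathcal C)\le\epsilon$, and $M_e^*(n,\epsilon,P)$ for the largest size of a spherical one.

A code is *optimal* if it minimizes $\epsilon(\mathcal C)$ among codes of its size in $\mathsf B$. Such codes exist by compactness. A code with $M\ge2$ is *stable* if replacing one codeword by another point of $\mathsf B$ never lowers $\epsilon(\mathcal C)$. Every optimal code with $M\ge2$ is stable.

## III. General Results on Stable Codes

### A. Preliminary

Let $m=\max_jp_{c_j}$, $m_i=\max_{j\ne i}p_{c_j}$ and $D(y)=\min_j\|y-c_j\|$. Define

$$F_i(x)=\int(p_x-m_i)_+,\qquad G(x)=\int(p_x-m)_+=\mathbb E\Big(1-e^{(\|Z\|^2-D(x+Z)^2)/2}\Big)_+ . \tag{2}$$

Appending $x$ to the code raises $S$ by $G(x)$. Deleting $c_i$ lowers $S$ by $F_i(c_i)$. Stability means that each $c_i$ maximizes $F_i$ over $\mathsf B$.

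When the codewords are distinct, put

$$\psi_i(z)=\max_{j\ne i}\Big(\langle z,c_j-c_i\rangle-\tfrac12\|c_j-c_i\|^2\Big),\qquad K_i=\{\psi_i\le0\},\qquad\gamma_i=\mathbb P[Z\in K_i].$$

The polyhedron $c_i+K_i$ is the decoding region of $c_i$, and $m_i(c_i+z)=\phi(z)e^{\psi_i(z)}$. Hence

$$S(\mathcal C)=\sum_i\gamma_i,\qquad F_i(c_i)=\mathbb E\big(1-e^{\psi_i(Z)}\big)_+\le\gamma_i . \tag{3}$$

We use three standard facts.

**(F1)** *Gaussian isoperimetry* [14], [15]. If $\mathbb P[Z\in E]=\Phi(b)$, then the $t$-neighbourhood of $E$ has probability at least $\Phi(b+t)$. In particular, a polyhedron $K$ of probability $\gamma$ satisfies $\int_{\partial K}\phi\,dS\ge\sqrt{2/\pi}\,\min(\gamma,1-\gamma)$.

**(F2)** A log-concave real random variable is at least its mean with probability at least $1/e$ [16]. Thus $\mathbb P[\|Z\|^2\ge n]\ge1/e$.

**(F3)** If $U$ is uniform on the unit sphere and $0\le t<1$, then $\mathbb P[U_1\ge t]\le(1-t^2)^{(n-1)/2}$. To see this, write $t=\cos\theta$ and substitute $\sin\xi=\sin\theta\sin\beta$ in $\int_0^\theta\sin^{n-2}\xi\,d\xi$.

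### B. The Value of One Codeword

**Lemma 1.** *Let $nP\ge1$, let $\mathcal C$ be stable with error probability $\epsilon$, and put $\lambda=\max_{\mathsf B}G$. Then*

$$\frac{(1-\epsilon)^4}{30}\le\lambda\le1-\epsilon,\qquad\gamma_i\ge\lambda,\qquad\|c_i-c_j\|\ge\sqrt{2\pi}\,\lambda\quad(i\ne j).$$

*Proof.* If $x$ is not a codeword, then $p_x>m$ near $x$. So $\lambda>0$. Stability and $m_i\le m$ give $F_i(c_i)\ge\lambda$. With $d=\|c_i-c_j\|$,

$$F_i(c_i)\le\int(p_{c_i}-p_{c_j})_+=2\Phi(d/2)-1\le d/\sqrt{2\pi}.$$

This proves the distance bound, so the codewords are distinct. By (3), $\gamma_i\ge\lambda$, and averaging over $i$ gives $\lambda\le1-\epsilon$.

For the lower bound, choose a codeword $c$ whose cell $K$ has probability $\gamma\ge1-\epsilon$, and a unit vector $u\perp c$. Set

$$t=\gamma^2/5,\qquad\theta=t^2/r^2,\qquad h_\pm=-\theta c\pm tu .$$

Then $\|c+h_\pm\|^2\le(1-\theta)r^2+t^2=r^2$ and $\theta\|c\|\le t^2$. On $c+K$ we have $m=p_c$. Since $(e^\ell-1)_+\ge\max(\ell,0)$,

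$$2\lambda\ge G(c+h_+)+G(c+h_-)\ge\mathbb E\Big[1_K(Z)\big(t|\langle Z,u\rangle|-\theta\langle Z,c\rangle-\tfrac12\|h_+\|^2\big)\Big].$$

The density of $|\langle Z,u\rangle|$ is at most $\sqrt{2/\pi}$, so $\mathbb E[1_K|\langle Z,u\rangle|]\ge\sqrt{\pi/8}\,\gamma^2$. The other two terms cost at most $t^2/\sqrt{2\pi}$ and $t^2$. Therefore $2\lambda\ge0.62\,t\gamma^2-1.4\,t^2\ge\gamma^4/15$. ∎

### C. A Condition on Interior Codewords

Fix a codeword $c$ with cell $K$. Each facet of $K$ comes from a unique competitor $c+v$, and lies in the hyperplane $\langle z,v\rangle=\|v\|^2/2$. Define a measure on $\partial K$ by $d\nu=\phi\,dS/\|v\|$. Its total mass is finite and positive.

**Lemma 2.** *If $c$ is an interior codeword of a stable code, then*

$$\int_{\partial K}\|z\|^2\,d\nu\le\frac{nP-\|c\|^2}2\,\nu(\partial K). \tag{4}$$

The proof is in Appendix A. Noise vectors typically have $\|z\|^2\approx n$, so (4) suggests that an interior codeword must give up about two units of power. The next section makes this precise.

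## IV. Forbidden Powers under Maximal Power Constraint

### A. A Finite Blocklength Bound

**Theorem 1.** *Let $nP\ge1$, and let $c$ be an interior codeword of a stable code with error probability $\epsilon$. For every $w\in(0,1)$,*

$$P-\frac{\|c\|^2}n\ \ge\ 2w-\frac{18000\sqrt P}{(1-\epsilon)^{12}}\,\frac w{1-w}\,\big(we^{1-w}\big)^{n/2}. \tag{5}$$

*Proof.* Put $\lambda_0=(1-\epsilon)^4/30$ and $g=nP-\|c\|^2$. By Lemma 2,

$$(nw-g/2)\,\nu(\partial K)\le J:=\int_{\partial K}(nw-\|z\|^2)_+\,d\nu . \tag{6}$$

For a unit vector $u$, let $R(u)=\sup\{t:tu\in K\}$. Let $\alpha$ be the fraction of directions with $R(u)^2<nw$. If $\alpha=0$, then $J=0$ and (5) follows. Assume $\alpha>0$.

The probability $\gamma$ of $K$ satisfies $\gamma\ge\lambda_0$ by Lemma 1, and $1-\gamma\ge\alpha/e$ by (F2). So $\min(\gamma,1-\gamma)\ge\lambda_0\alpha$. Since $\|v\|\le2r$, (F1) gives

$$\nu(\partial K)\ge\frac{\lambda_0\alpha}{r\sqrt{2\pi}} . \tag{7}$$

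Each facet hyperplane is at distance $\|v\|/2$ from the origin. In polar coordinates, therefore,

$$d\nu=\frac2{\|v\|^2}\,R\,\chi_n(R)\,du ,$$

where $\chi_n$ is the density of $\|Z\|$ and $du$ is the uniform probability on directions. Lemma 1 gives $2/\|v\|^2\le1/(\pi\lambda_0^2)$.

Write $R^2=ny$. Stirling's inequality gives $R\chi_n(R)\le\sqrt{n/\pi}\,(ye^{1-y})^{n/2}$. For $y\le w$, concavity of $\log y+1-y$ gives

$$n(w-y)(ye^{1-y})^{n/2}\le(we^{1-w})^{n/2}\,n(w-y)\,e^{-n(w-y)\frac{1-w}{2w}}\le\frac{2w}{e(1-w)}(we^{1-w})^{n/2}.$$

Hence

$$J\le\frac\alpha{\pi\lambda_0^2}\sqrt{\frac n\pi}\,\frac{2w}{e(1-w)}\,(we^{1-w})^{n/2}. \tag{8}$$

The factor $\alpha$ cancels between (7) and (8). Substituting in (6),

$$2w-\frac gn\le\frac{4\sqrt2}{\pi e}\,\frac{\sqrt P}{\lambda_0^3}\,\frac w{1-w}\,(we^{1-w})^{n/2}.$$

Since $4\sqrt2/(\pi e)<2/3$, this proves (5). ∎

**Corollary 1.**

1. *If $n\ge200$ and $0<P\le1$, every stable code with error probability at most $0.1$ is spherical. Hence $M_m^*(n,\epsilon,P)=M_e^*(n,\epsilon,P)$ for all $\epsilon\in(0,0.1]$.*
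2. *Fix $P,\epsilon_0>0$ and $\eta\in(0,2)$. For large $n$, every interior codeword of a stable code with error probability at most $1-\epsilon_0$ has power at most $P-2+\eta$. If $P<2$, such codes are spherical for large $n$.*

*Proof.* For part 1, each codeword has a competitor within distance $2r$. So $\Phi(-r)\le0.1$, which gives $nP\ge1$. With $w=0.55$, the subtracted term in (5) is below $0.03$. The right side then exceeds $1\ge P$, so there is no interior codeword. Apply this to an optimal code of size $M_m^*$; the case $M_m^*=1$ is trivial.

For part 2, take $w=1-\eta/4$ and use $we^{1-w}<1$. ∎

### B. The Empty Annulus at Fixed Error Probability

From here through Section V, $P>0$ and $\epsilon_0\in(0,\frac12]$ are fixed. Constants, $O(\cdot)$ terms and the meaning of "large $n$" depend only on these two numbers. Call a code *admissible* if it is stable and $\epsilon_0\le\epsilon(\mathcal C)\le1-\epsilon_0$. For large $n$, Lemma 1 gives every admissible code the properties

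$$\gamma_i\ge\lambda_0:=\epsilon_0^4/30\ \text{ for all }i,\qquad G\le1-\epsilon_0\ \text{ on }\mathsf B . \tag{9}$$

For $P\ge3$, define

$$P_1=\frac{P(P-3)}{P+1},\qquad\text{so that}\qquad1+P_1=\frac{(P-1)^2}{P+1}.$$

**Theorem 2.** *There is a constant $A$ such that, for large $n$, every admissible code has the following properties.*

1. *If $P<3$, it is spherical.*
2. *If $P\ge3$, each interior codeword has power at most $P_1+A/\sqrt n$.*

*Proof.* Let $c$ be an interior codeword of power $q$. Corollary 1 with $\eta=1$ gives $q\le P-1$, and in particular $P\ge1$. We construct a random point whose channel output is a dilation of the output of $c$.

*Step 1: the random point.* For a constant $a$, define $s>0$ by

$$s^2(1+q)=1+P-a/\sqrt n .$$

For large $n$, we have $1+1/(2P)\le s^2\le1+P$. Let $W,Z$ be independent standard normal vectors, and put

$$X=sc+\sqrt{s^2-1}\,W,\qquad Z'=\frac{\sqrt{s^2-1}\,W+Z}s,\qquad Y=c+Z' .$$

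Then $Z'$ is standard normal and $X+Z=sY$. The variable $\|X\|^2$ has mean $nP-a\sqrt n$ and variance $O(n)$, with a constant independent of $a$. By Chebyshev's inequality, we can fix $a$ so that $\mathbb P[X\notin\mathsf B]\le\epsilon_0/4$.

*Step 2: distance to the code.* When $Z'$ lies in the cell of $c$, we have $D(Y)=\|Z'\|$. By (9), it follows that $D(Y)\ge\sqrt n-O(1)$ with probability at least $\lambda_0/2$. Since $D$ is 1-Lipschitz, (F1) raises this probability to $1-\epsilon_0/8$ at the cost of a larger $O(1)$ term. Using Chebyshev's inequality again, with probability at least $1-\epsilon_0/4$ we have

$$D(Y)^2\ge n-O(\sqrt n),\qquad\|Y\|^2\ge n(1+q)-O(\sqrt n),\qquad\|Z\|^2\le n+O(\sqrt n). \tag{10}$$

*Step 3: dilation.* Every codeword $c_j$, including $c$, satisfies the identity

$$\|sY-c_j\|^2=s\|Y-c_j\|^2+(s-1)\big(s\|Y\|^2-\|c_j\|^2\big).$$

Use $\|c_j\|^2\le nP$ and $s(1+q)=\sqrt{(1+q)(1+P)}-O(n^{-1/2})$. On the event (10), we obtain

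$$D(X+Z)^2-\|Z\|^2\ge n(s-1)\Big(\sqrt{(1+q)(1+P)}-(P-1)\Big)-O(\sqrt n). \tag{11}$$

If the right side were at least $2\log(4/\epsilon_0)$, then (2) would give

$$\mathbb E\big[G(X)1_{\mathsf B}(X)\big]\ge(1-\epsilon_0/2)(1-\epsilon_0/4)>1-\epsilon_0 ,$$

contrary to (9). Since $s-1$ is bounded away from zero, we conclude that

$$\sqrt{(1+q)(1+P)}\le P-1+O(n^{-1/2}).$$

For $1\le P<3$ we have $\sqrt{1+P}>P-1$, so this is impossible for large $n$. For $P\ge3$, squaring gives $q\le P_1+O(n^{-1/2})$. ∎

## V. The Inner Layer and the Maximal Code Size

### A. Size and Position of the Inner Layer

The first lemma is a volume converse for the low-power part of a code. A similar count appears in [5, Lemma 4].

**Lemma 3.** *There is a constant $A_0>0$ such that, for large $n$ and every $q\in[0,P]$, an admissible code has at most $\exp(nC(q)+A_0\sqrt n)$ codewords of power at most $q$.*

*Proof.* Let $c$ be such a codeword. For a suitable constant $a$, the output $y=c+Z$ satisfies

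$$\|y\|^2\le n(1+q)+a\sqrt n,\qquad\|y-c\|^2\ge n-a\sqrt n$$

with probability at least $1-\lambda_0/2$. By (9), the part of the decoding region where both inequalities hold has probability at least $\lambda_0/2$. On that part, $p_c\le(2\pi e)^{-n/2}e^{a\sqrt n/2}$. Its volume is therefore at least $\frac{\lambda_0}2(2\pi e)^{n/2}e^{-a\sqrt n/2}$.

These parts are disjoint up to null sets. They lie in a ball of volume at most

$$\big(2\pi e(1+q+a/\sqrt n)\big)^{n/2}\le(2\pi e)^{n/2}e^{nC(q)+a\sqrt n/2}.$$

Dividing the two volumes gives the claim. ∎

The second lemma says that codewords on the sphere leave room inside when $P>3$. It does not assume stability.

**Lemma 4.** *Let $P>3$. There is a constant $A_1$ such that the following holds for large $n$. Suppose a code consists of at most $\exp(nC(P)+A_0\sqrt n)$ points of power $P$ and at most $\exp(nC(P_1)-A_1\sqrt n)$ arbitrary further points. Then $G(x)>1-\epsilon_0$ for some $x\in\mathsf B$.*

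The proof is in Appendix B.

**Theorem 3.** *Let $P>3$. There is a constant $A$ such that, for large $n$, the number $N$ of interior codewords of any admissible code satisfies*

$$|\log N-nC(P_1)|\le A\sqrt n .$$

*All but a fraction $e^{-\sqrt n}$ of these codewords have power within $A/\sqrt n$ of $P_1$. For $P=3$, the upper bound $N\le e^{O(\sqrt n)}$ holds.*

*Proof.* The upper bounds follow from Theorem 2 and Lemma 3.

Let $P>3$. By Lemma 3, the whole code has at most $\exp(nC(P)+A_0\sqrt n)$ codewords. Lemma 4 and (9) then force $N>\exp(nC(P_1)-A_1\sqrt n)$.

Finally, by Lemma 3 and concavity of $C$, the number of codewords of power at most $P_1-A/\sqrt n$ is at most

$$\exp\Big(nC(P_1)+\Big(A_0-\frac A{2(1+P_1)}\Big)\sqrt n\Big).$$

For large enough $A$, this is at most $e^{-\sqrt n}N$. Theorem 2 bounds the powers from above. ∎

### B. Comparison of the Two Power Constraints

**Theorem 4.** *Fix $P>0$ and $\epsilon\in(0,1)$. For all large $n$,*

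$$M_m^*(n,\epsilon,P)-M_e^*(n,\epsilon,P)=\begin{cases}0,&P<3,\\[4pt]\left(\dfrac{(P-1)^2}{P+1}\right)^{n/2}e^{O(\sqrt n)},&P>3.\end{cases}$$

*The $O(\sqrt n)$ term is bounded on both sides. For $P=3$, the difference is at most $e^{O(\sqrt n)}$.*

*Proof.* Put $\epsilon_0=\min(\epsilon/2,1-\epsilon)$, and let $\mathcal C$ be an optimal code of size $M=M_m^*$. Repeating a codeword leaves $S$ unchanged, so maximality of $M$ gives $S(\mathcal C)<(1-\epsilon)(M+1)$. Thus

$$\epsilon-1/M<\epsilon(\mathcal C)\le\epsilon .$$

By the coding theorem $M\to\infty$, so $\mathcal C$ is admissible for large $n$. The case $P<3$ now follows from Theorem 2.

*Lower bound for $P>3$.* Start with a spherical code of size $M_e^*$ and error probability at most $\epsilon$. Lemma 3, applied to $\mathcal C$, gives $M_e^*\le M\le\exp(nC(P)+A_0\sqrt n)$. By Lemma 4, we can append at least $\exp(nC(P_1)-A_1\sqrt n)$ points of $\mathsf B$ in succession, each raising $S$ by more than $1-\epsilon_0\ge1-\epsilon$. The error probability remains at most $\epsilon$.

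*Upper bound for $P\ge3$.* For a subcode $\mathcal D$ of $\mathcal C$, define its deficit

$$\Delta(\mathcal D)=(1-\epsilon)|\mathcal D|-S(\mathcal D).$$

Delete the $N$ interior codewords of $\mathcal C$. Each deletion lowers $S$ by at most one, so the remaining spherical code has deficit at most $\epsilon N$.

Suppose a subcode has positive deficit. It then has at least two codewords, and one of them has $\gamma_i<1-\epsilon=:\Phi(b)$. The function $\psi_i$ is $2r$-Lipschitz, so (F1) gives

$$\mathbb P[\psi_i(Z)\le-t]\le\Phi\big(b-t/(2r)\big)\qquad(t\ge0).$$

By (3), $F_i(c_i)=\int_0^\infty e^{-t}\,\mathbb P[\psi_i(Z)\le-t]\,dt$. Deleting $c_i$ therefore lowers the deficit by

$$1-\epsilon-F_i(c_i)\ge e^{-1}\Big(\Phi(b)-\Phi\big(b-\tfrac1{2r}\big)\Big)\ge\frac\kappa{\sqrt n},$$

where $\kappa>0$ is a constant. After at most $N\sqrt n/\kappa+1$ such deletions, the deficit is nonpositive. Hence

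$$M_m^*-M_e^*\le N(1+\sqrt n/\kappa)+1,$$

and Theorem 3 completes the proof. ∎

### C. Further Discussion

**Remarks.**

- For fixed $P<3$, fixed $\epsilon$ and large $n$, every converse for spherical codes holds unchanged in the ball. This includes the cone-packing bound, without the extra dimension in (1) or the perturbation in [5].
- For $P>3$, we have $\log M_e^*=nC(P)+O(\sqrt n)$ by [3]. Theorem 4 therefore gives
$$\log M_m^*-\log M_e^*=\Big(\frac{P-1}{P+1}\Big)^ne^{O(\sqrt n)}.$$
At every fixed $P$, the two logarithms thus agree to all polynomial orders in $1/n$.
- For $P$ between $3$ and the threshold $\approx3.46$ of [6], and for large $n$, the input maximizing mutual information is a single sphere. Optimal codes at fixed error probability nevertheless have an exponentially large inner layer.
- The number $3$ has a geometric interpretation. Near capacity, a codeword on the sphere occupies a cone of half-angle about $\arcsin(1+P)^{-1/2}$. A boundary ray of this cone is within noise distance $\sqrt n$ of the codeword between the radii $\sqrt n\,(P-1)/\sqrt{P+1}$ and $\sqrt{n(P+1)}$. The origin produces outputs at radius about $\sqrt n$, which falls short of this interval exactly when $P>3$.

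## VI. Application in Covert Communication and Numerical Results

In [1], covertness is enforced through a power budget $P(n)$ that tends to zero. Corollary 1 applies uniformly to such budgets.

**Corollary 2.** *Let $n\ge200$, $0<\delta\le1$ and $P(n)=\sqrt{2\log(1+4\delta^2)/n}$. Every optimal code for this budget with at least two codewords and error probability at most $0.1$ is spherical. Suppose the transmitter and receiver apply a secret, uniformly random rotation to it. Then an adversary with unit noise variance sees a distribution within total variation distance $\delta$ of pure noise.*

*Proof.* Since $P(n)<1$, the first claim follows from Corollary 1. The second is the usual second-moment calculation. The rotated input $X$ is uniform on the sphere. If $X'$ is an independent copy, the chi-square divergence of the output from noise satisfies

$$1+\chi^2=\mathbb E\,e^{\langle X,X'\rangle}\le e^{nP(n)^2/2}=1+4\delta^2 ,$$

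because $\mathbb E\,U_1^{2k}\le(2k-1)!!/n^k$. Total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

In this range, a code drawn from a thick shell is almost surely not optimal for its power budget. The corollary makes no claim of optimality among all codes meeting the total variation constraint itself.

The table evaluates the limiting quantities of Theorems 2 and 3. Rates are in bits per channel use.

| $P$ | Empty range of powers | Rate of the whole code | Rate of the inner layer |
|---|---|---|---|
| $1$ | $[0,1)$ | $0.500$ | no layer |
| $4$ | $(0.80,\,4)$ | $1.161$ | $0.424$ |
| $10$ | $(6.36,\,10)$ | $1.730$ | $1.440$ |
| $100$ | $(96.04,\,100)$ | $3.329$ | $3.300$ |

## VII. Conclusion

At fixed average error probability and large blocklength, optimal AWGN codes use only the boundary sphere when $P<3$. When $P>3$, they leave an empty annulus of asymptotic width $4P/(P+1)$ in power, and place a second layer at its inner edge. That layer determines the exponential gain of the maximal power constraint over the equal power constraint.

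We have not settled whether the gain vanishes at $P=3$, whether further layers form below the second, or whether the same statements hold for maximal probability of error.

## Appendix A: Proof of Lemma 2

Write $F$ and $\psi$ for the functions attached to $c$. The codewords are distinct, by the first paragraph of the proof of Lemma 1. The outer normal on a facet of $K$ is $v/\|v\|$. The divergence theorem, applied to $\phi(z)$ and to $z\phi(z)$, gives

$$\mathbb E[Z1_K]=-\int v\,d\nu,\qquad\mathbb E\big[(n-\|Z\|^2)1_K\big]=\frac12\int\|v\|^2\,d\nu . \tag{12}$$

Fix a unit vector $u$, and put $\ell_t(z)=t\langle z,u\rangle-t^2/2$. Then $F(c+tu)=\mathbb E(e^{\ell_t(Z)}-e^{\psi(Z)})_+$. Consequently

$$F(c+tu)-F(c)=\mathbb E\big[(e^{\ell_t}-1)1_K\big]+\mathbb E\,H_t, \tag{13}$$

where $H_t=(e^{\ell_t}-e^\psi)_+$ outside $K$ and $H_t=(e^\psi-e^{\ell_t})_+$ on $K$. The first term on the right equals

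$$t\,\mathbb E[\langle Z,u\rangle1_K]+\frac{t^2}2\,\mathbb E\big[(\langle Z,u\rangle^2-1)1_K\big]+O(|t|^3).$$

Since $c$ is an interior maximizer of $F$, the left side of (13) is nonpositive for small $t$ of either sign. As $H_t\ge0$, the linear term must vanish. This holds for every $u$, so (12) gives

$$\int v\,d\nu=0 . \tag{14}$$

We next bound $\mathbb EH_t$ from below. Choose a compact subset of the relative interior of each facet. Near such a subset, $\psi$ coincides with the affine function defining that facet.

For $t>0$, use coordinates $z+t\tau v/\|v\|^2$, where $z$ lies in the compact subset and $|\tau|\le T$. Take $T$ larger than $\|z\|$ on all the chosen subsets. For small $t$, these neighbourhoods are disjoint. On them $\psi=t\tau$, and the volume element is $t\,d\tau\,dS/\|v\|$.

As $t\downarrow0$, the ratio $H_t/t$ converges uniformly to $(\langle z,u\rangle-\tau)_+$ for $\tau>0$, and to $(\tau-\langle z,u\rangle)_+$ for $\tau\le0$. The integral of this limit over $\tau$ is $\langle z,u\rangle^2/2$. Exhausting the facets by compact subsets gives

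$$\liminf_{t\downarrow0}\,t^{-2}\,\mathbb EH_t\ge\frac12\int\langle z,u\rangle^2\,d\nu .$$

Thus (13) implies

$$\mathbb E\big[(\langle Z,u\rangle^2-1)1_K\big]+\int\langle z,u\rangle^2\,d\nu\le0 .$$

Sum over an orthonormal basis, and apply (12) and then (14):

$$\int\|z\|^2\,d\nu\le\frac12\int\|v\|^2\,d\nu=\frac12\int\big(\|c+v\|^2-\|c\|^2\big)\,d\nu .$$

Each $c+v$ is a codeword, so $\|c+v\|^2\le nP$. This proves (4). ∎

## Appendix B: Proof of Lemma 4

Put $\rho_0=\sqrt{1+P}$ and $\rho_1=\sqrt{1+P_1}=(P-1)/\rho_0$. Then

$$\rho_0\rho_1=P-1,\qquad\rho_0+\rho_1=2P/\rho_0,\qquad\rho_0-\rho_1=2/\rho_0 . \tag{15}$$

Choose a constant $a>A_0$ large enough for events 2 and 3 below, uniformly over $q\in[0,P]$. Define $b$ and $A_1$ by

$$\frac{b-a}{P-1}-(2\rho_1+1)a=2,\qquad A_1=a+\frac b2+1 .$$

Let $q=P_1-b/\sqrt n$, which is positive for large $n$. Let $X\sim\mathcal N(0,qI_n)$ be independent of $Z$, put $Y=X+Z$, and let $f$ be the density of $Y$. Let $N'$ be the number of further points.

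For large $n$, each of the following events fails with probability at most $\epsilon_0/10$.

1. $X\in\mathsf B$.
2. $\|Z\|^2\le n+a\sqrt n$.
3. $\big|\|Y\|^2-n(1+q)\big|\le a\sqrt n$.
4. The sum of $p_{c_j}(Y)$ over the further points is at most $10N'f(Y)/\epsilon_0$.
5. $\langle c_j,Y\rangle\le\|Y\|\,(\sqrt n\,P/\rho_0+a)$ for every point $c_j$ in the first part of the code.

Events 1–3 follow from Chebyshev's inequality, using $P_1<P$ for event 1. Event 4 follows from Markov's inequality, since $\mathbb E[p_{c_j}(Y)/f(Y)]=1$.

For event 5, the direction of $Y$ is uniform. Apply (F3) with $t=\sqrt P/\rho_0+a/\sqrt{nP}$, for which $1-t^2\le\rho_0^{-2}e^{-2a\rho_0/\sqrt n}$. The union bound on the failure probability is

$$\rho_0\exp\Big(A_0\sqrt n-\frac{a\rho_0(n-1)}{\sqrt n}\Big),$$

which tends to zero.

Suppose all five events hold, and write $\|Y\|=\rho\sqrt n$. Event 3 gives $\rho^2\le\rho_1^2-(b-a)/\sqrt n$. Hence

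$$\rho_1-\rho\ge\frac{b-a}{2\rho_1\sqrt n},\qquad\rho_0-\rho\ge\frac2{\rho_0}.$$

For $c_j$ in the first part, events 2 and 5 together with (15) give

$$\|Y-c_j\|^2-\|Z\|^2\ge n(\rho_0-\rho)(\rho_1-\rho)-(2\rho+1)a\sqrt n\ge2\sqrt n .$$

Thus $p_{c_j}(Y)\le e^{-\sqrt n}p_X(Y)$.

For the further points, events 2 and 3 give

$$\log\frac{p_X(Y)}{f(Y)}=nC(q)-\frac{\|Z\|^2}2+\frac{\|Y\|^2}{2(1+q)}\ge nC(P_1)-\Big(a+\frac b2\Big)\sqrt n .$$

By event 4 and the bound on $N'$, each further point satisfies $p_{c_j}(Y)\le(10/\epsilon_0)e^{-\sqrt n}p_X(Y)$.

Since $G(X)=\mathbb E\big[(1-m(Y)/p_X(Y))_+\mid X\big]$, we conclude that

$$\mathbb E\big[G(X)1_{\mathsf B}(X)\big]\ge\Big(1-\frac{\epsilon_0}2\Big)\Big(1-\frac{10}{\epsilon_0}e^{-\sqrt n}\Big)>1-\epsilon_0$$

for large $n$. Some $x\in\mathsf B$ therefore has $G(x)>1-\epsilon_0$. ∎

## References

[1] X. Yu, S. Wei and Y. Luo, "Finite blocklength analysis of Gaussian random coding in AWGN channels under covert constraint," arXiv:1909.11324.

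[2] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[3] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] G. Vazquez-Vilar, "Error probability bounds for Gaussian channels under maximal and average power constraints," arXiv:1907.03163.

[5] G. Taricco, "Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint," arXiv:2612.29212.

[6] A. Dytso, M. Al, H. V. Poor and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] J. Font-Segura, A. Martinez, M. Dabirnia and A. Guillén i Fàbregas, "Optimal rate profile for random sphere codes in the Gaussian channel," *Proc. IEEE ISIT*, 2026.

[8] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

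[9] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087.

[10] M. Su, K. Yang, H. Xu and C.-L. I, "The equality cases of the weak simplex conjecture," arXiv:2608.19093.

[11] A. Feinstein, "A new basic theorem of information theory," *IRE Trans. Inf. Theory*, vol. 4, 1954.

[12] A. V. Balakrishnan, "A contribution to the sphere-packing problem of communication theory," *J. Math. Anal. Appl.*, vol. 3, 1961.

[13] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[14] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[15] V. N. Sudakov and B. S. Tsirel'son, "Extremal properties of half-spaces for spherically invariant measures," *J. Soviet Math.*, vol. 9, 1978.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.
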